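# Data-Adapted Projections for Hessian Eigenmaps: Sharp Bounds on the Continuum Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many linear measurements are needed to keep the residual of continuum Hessian eigenmaps below $\delta$, when the measurement operator may be designed with full knowledge of the manifold. We consider manifolds isometric to a fixed convex domain of dimension $K\ge2$, with condition number at most $\Lambda$, and operators that distort lengths by a bounded factor. For large $\Lambda$ and small $\delta$, the worst-case number of measurements is, up to constant factors,

$$\min\left\{\frac{\Lambda^2}{\delta},\ \Big(\frac{\Lambda^4}{\delta}\Big)^{K/(K+4)}\right\}.$$

At fixed $\delta$ this is $\Lambda^{4/3}$ for $K=2$, $\Lambda^{12/7}$ for $K=3$, and $\Lambda^2$ for $K\ge4$. In contrast, $O(\log\Lambda)$ measurements preserve all distances on the same manifolds to any fixed accuracy.

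## 1 Background

Suppose that data lie on a $K$-dimensional manifold $\mathcal M\subset\mathbb R^N$ that is isometric to a convex domain. Isomap [1] and Hessian eigenmaps [2] both recover the coordinates of that domain, and in the continuum both do so with zero residual. A random projection to $\mathbb R^M$ nearly preserves distances on $\mathcal M$ once $M$ is logarithmic in the volume and the condition number [3, 4]. Hegde, Wakin and Baraniuk [5] used this to bound the residual variance of Isomap on the projected data, and proposed such measurements as a reduced representation for manifold learning.

We ask how far this guarantee extends. Can logarithmically many linear measurements also keep the residual of Hessian eigenmaps small, if we are free to choose the best operator for each manifold?

Known lower bounds do not decide the question. Those of Iwen, Schmidt and Tavakoli [6] for manifolds, and of Larsen and Nelson [7] for linear maps on finite sets, concern distances, and are logarithmic in the size of the set. Jain [8] recently found the optimal dimension for finite sets using data-adapted linear maps, and our upper bound builds on his method. Studies of Hessian eigenmaps and its relatives address limit operators [9], noise [10] and normalization [11]. We know of no published bound on the number of measurements needed to preserve its residual.

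In Section 2, we construct manifolds on which every linear operator of bounded distortion needs polynomially many rows. In Section 3, we construct operators that attain this bound on every manifold in the class.

## 2 Hessian eigenmaps

Fix $K\ge2$ and a bounded convex open set $\Omega\subset\mathbb R^K$, positioned and scaled to contain $Q=(0,1)^K$. Let $\mathcal F(\Lambda)$ be the class of smooth embeddings $F:\overline\Omega\to\mathbb R^N$, with $N$ arbitrary, such that $dF^TdF=I$ and $\mathcal M=F(\overline\Omega)$ has condition number at most $\Lambda$. The last condition means that the reach of $\mathcal M$ is at least $1/\Lambda$. We write $F_i,F_{ij}$ for partial derivatives. Isometry gives $\langle F_{ij},F_k\rangle=0$.

A linear operator $\Phi:\mathbb R^N\to\mathbb R^M$ has *length distortion at most $D$* if

$$D^{-1}|v|\le|\Phi v|\le D|v|$$

for every vector $v$ tangent to $\mathcal M$. It has *isometry constant* $\epsilon$ if $(1-\epsilon)|a-a'|\le|\Phi a-\Phi a'|\le(1+\epsilon)|a-a'|$ for all $a,a'\in\mathcal M$. The second property, which is the one used in [5], implies the first with $D=1/(1-\epsilon)$.

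In the coordinates of $\Omega$, the measured manifold has metric and Christoffel symbols

$$g_{ij}=\langle\Phi F_i,\Phi F_j\rangle,\qquad \Gamma_{ij,k}=\langle\Phi F_{ij},\Phi F_k\rangle.$$

The functional of Donoho and Grimes [2], defined for $f\in H^2(\Omega)$, is

$$\mathcal H(f)=\int_\Omega|\operatorname{Hess}f|_g^2\,dv_g,\qquad(\operatorname{Hess}f)_{ij}=\partial_{ij}f-\sum_{k,l}\Gamma_{ij,k}\,g^{kl}\,\partial_lf.$$

Let $0=\mu_0\le\mu_1\le\cdots$ be its eigenvalues in $L^2(dv_g)$, with orthonormal eigenfunctions $\varphi_j$ and $\varphi_0$ constant. Continuum Hessian eigenmaps minimizes $\sum_{a=1}^K\mathcal H(f_a)$ over orthonormal functions of mean zero. We call the minimum,

$$R_\Phi=\mu_1+\cdots+\mu_K,$$

the *residual*. It plays the role of the residual variance in [5], and it vanishes on the uncompressed manifold.

### 2.1 Result

Define

$$R_*(\Lambda,M)=\min\left\{\frac{\Lambda^2}{M},\ \frac{\Lambda^4}{M^{1+4/K}}\right\}.$$

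**Theorem 2.1** *Fix $D\ge1$. There are $c,\Lambda_0>0$, depending only on $\Omega$ and $D$, with the following property. For every $\Lambda\ge\Lambda_0$ and $M\ge1$ there is an $F\in\mathcal F(\Lambda)$, in ambient dimension $N=2M+O_K(1)$, such that every linear $\Phi:\mathbb R^N\to\mathbb R^M$ of length distortion at most $D$ satisfies*

$$R_\Phi\ge c\min\{1,R_*(\Lambda,M)\}.$$

The operator is chosen after the manifold. It need not be an orthoprojector, and it need not be injective on $\mathcal M$. Some normalization is necessary, since replacing $\Phi$ by $t\Phi$ divides the residual by $t^4$.

### 2.2 Proof

A sketch of the proof is as follows. We cover a flat sheet with small wrinkles. After measurement, the curvature at the center of each wrinkle records inner products of measured vectors. A small residual forces most of these curvatures to be small. With about $M^2$ well-chosen wrinkles, no operator of rank $M$ can meet all the resulting conditions.

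In this section, $c,C$ denote positive constants that depend only on $\Omega$ and $D$, unless stated otherwise.

#### 2.2.1 From the residual to curvature

Given functions $f_1,\dots,f_j$, let $\mathbf B=(\langle\nabla f_a,\nabla f_b\rangle_g)_{a,b}$ be the pointwise Gram matrix of their gradients. Then

$$\partial_i\mathbf B_{ab}=\operatorname{Hess}f_a(\partial_i,\nabla f_b)+\operatorname{Hess}f_b(\partial_i,\nabla f_a).\tag{1}$$

**Lemma 1** Suppose $D^{-2}I\preceq g\preceq D^2I$ and $j\in\{K,K+1\}$. There are $f_1,\dots,f_j\in H^2(\Omega)$ with

$$\sum_a\mathcal H(f_a)\le C\mu_j,\qquad\int_\Omega\|\mathbf B-I\|\,dx\le C\sqrt{\mu_j}.$$

In particular, $\mu_{K+1}\ge c$.

*Proof:* Choose a basis of $\operatorname{span}(\varphi_1,\dots,\varphi_j)$ for which $\mathbf B$ has Lebesgue average $I$. The gradients are then bounded in $L^2$. The functions have mean zero, so they are also bounded in $L^2$, by Poincaré's inequality. Hence $\mathcal H(f_a)\le C\mu_j$.

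By (1) and Cauchy–Schwarz, $\|\partial\mathbf B\|_{L^1}\le C\sqrt{\mu_j}$, and the $L^1$ Poincaré inequality gives the second bound. If $j=K+1$, then $\mathbf B$ is singular, so $\|\mathbf B-I\|\ge1$ almost everywhere. ∎

We write $\mathrm{Rm}$ for the curvature tensor, with the sign that makes $\mathrm{Rm}_{1212}$ positive on a sphere.

**Lemma 2** Let $g$ be a smooth metric on $\overline Q$ and let $\psi\in C_c^\infty(Q)$. Suppose $\|g\|_{C^2}$, $\|g^{-1}\|_\infty$ and $\|\psi\|_{C^1}$ are at most $b$. Let $f_1,\dots,f_K\in H^2(Q)$ satisfy $\|\int_Q\mathbf B\,dy-I\|\le1/2$, and put $\mathcal E=\sum_a\int_Q|\operatorname{Hess}f_a|_g^2\,dv_g$. Then

$$\Big|\int_Q\psi\,\mathrm{Rm}_{1212}\,dy\Big|\le C(K,b)\sqrt{\mathcal E}.$$

*Proof:* The curvature is bounded, so we may assume $\mathcal E\le1$. After a linear change of the $f_a$, which at most doubles $\mathcal E$, we have $\int_Q\mathbf B\,dy=I$. As in Lemma 1, $\|\mathbf B-I\|_{L^1}\le C\sqrt{\mathcal E}$.

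The $g$-self-adjoint operator $Sv=\sum_adf_a(v)\nabla f_a$ has the same eigenvalues as $\mathbf B$. Therefore

$$\|S\partial_2-\partial_2\|_{L^1}\le C\sqrt{\mathcal E}.\tag{2}$$

For smooth $f$, the Ricci identity reads

$$\pm\mathrm{Rm}(\partial_1,\partial_2,\partial_1,\nabla f)=(\nabla_1\operatorname{Hess}f)_{21}-(\nabla_2\operatorname{Hess}f)_{11}.$$

Multiply by $\psi\,\partial_2f$ and integrate by parts. Since $|\partial^2f|\le C(|\operatorname{Hess}f|+|\nabla f|)$, we obtain

$$\Big|\int_Q\psi\,\partial_2f\,\mathrm{Rm}(\partial_1,\partial_2,\partial_1,\nabla f)\Big|\le C\int_Q|\operatorname{Hess}f|\big(|\nabla f|+|\operatorname{Hess}f|\big).$$

This extends to $H^2(Q)$ by density. Summing over $f=f_a$ gives $|\int_Q\psi\,\mathrm{Rm}(\partial_1,\partial_2,\partial_1,S\partial_2)|\le C\sqrt{\mathcal E}$. Now apply (2). ∎

#### 2.2.2 A wrinkled sheet

We first choose the directions of the wrinkles. The next lemma combines the trace inequality behind Welch's bound [12] with the small-ball method [13].

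**Lemma 3** There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. For $n\ge4$ and $m\ge C_0n^2$, there is a list of $m$ orthonormal triples $(u,v,z)$ in $\mathbb R^n$ such that, for every $A\succeq0$ of rank at most $n/2$, at least $c_0m$ of the triples satisfy

$$|\langle Au,v\rangle|\ge c_0\,n^{-1/2}\langle Az,z\rangle.\tag{3}$$

*Proof:* The case $A=0$ is trivial. Otherwise let $A_0=A-(\operatorname{tr}A/n)I$. The rank assumption gives $\|A\|_F^2\ge2(\operatorname{tr}A)^2/n$, so $\|A_0\|_F^2\ge(\operatorname{tr}A)^2/n$.

For a uniformly random triple, put $X=\langle Au,v\rangle=\langle A_0u,v\rangle$. Averaging first over $v$ and then over $u$ gives

$$\mathbb EX^2=\frac{\|A_0\|_F^2}{(n-1)(n+2)},\qquad\mathbb EX^4\le\frac{9\|A_0\|_F^4}{(n-1)^2n^2}.$$

By the Paley–Zygmund inequality, $|X|\ge\operatorname{tr}A/(2n^{3/2})$ with probability at least $2p_0$, for an absolute $p_0>0$. By Markov's inequality, $\langle Az,z\rangle\le\operatorname{tr}A/(p_0n)$ with probability at least $1-p_0$. Thus (3) holds, with $c_0=p_0/2$, with probability at least $p_0$.

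Each event (3) is a union of two half-spaces in the variable $(uv^T,zz^T)$. These events therefore form a class of VC dimension $O(n^2)$. For $m$ independent samples from any distribution, the expected largest difference between frequency and probability over a class of VC dimension $d$ is $O(\sqrt{d/m})$ [14, Theorem 8.3.23]. For large $C_0$ this is less than $p_0/2$, so a suitable list exists. ∎

*One wrinkle.* Let $y_0$ be the center of $Q$. Choose $w\in C_c^\infty(Q;\mathbb R^3)$ and $\kappa>0$ such that $dw^Tdw\preceq I/2$ and

$$w(y_0+h)=\kappa\,(h_1^2/2,\ h_2^2/2,\ h_1h_2)\quad\text{for small }h.$$

Extend $w$ periodically. By Nash's theorem [15], every smooth compact Riemannian manifold has a smooth isometric embedding in a Euclidean space. Applied to the torus, it gives a smooth $\mathbb Z^K$-periodic map $G:\mathbb R^K\to\mathbb R^{N_0}$ with

$$dG^TdG=I-dw^Tdw.$$

These choices depend only on $K$.

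*The sheet.* Put $n=2M+K+1$. Given $0<s\le1/2$ and linear isometries $U_q:\mathbb R^3\to\mathbb R^{n+3}$ for $q\in\mathbb Z^K$, define

$$Y(y)=\big(\sqrt{1-s^2}\,y,\ sG(y),\ sU_qw(y)\big),\qquad y\in q+\overline Q.$$

This map is smooth, because $w$ vanishes near the cell boundaries. Whatever the $U_q$ are, we have $dY^TdY=I$ and $|\partial^2Y|\le Cs$. We use the cell size and slope

$$\ell=c_1\min\{\Lambda^{-1},M^{-2/K}\},\qquad s=c_2\Lambda\ell,\tag{4}$$

where $c_1,c_2\le1/2$ are small constants.

If $c_1$ is small enough, the cube $(0,1/2)^K$ contains $8(K+2)m$ cells $\ell(q+Q)$, for some $m\ge\max\{C_0n^2,c\ell^{-K}\}$. Form a list of $(K+2)m$ orthonormal triples in $\mathbb R^n\subset\mathbb R^{n+3}$, consisting of:

- the $m$ *test triples* of Lemma 3;
- for each $i\le K+1$, $m$ copies of a *reference triple* whose third vector is the basis vector $e_i$.

Give each entry $(u,v,z)$ its own group of eight of these cells, and use the eight matrices $U_q=[\pm u,\pm v,\pm z]$ on that group. Call these cells *active*. In all other cells, let $U_q$ map onto the last three coordinates of $\mathbb R^{n+3}$.

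*A bend.* The last ingredient prevents $\Phi$ from discarding the directions of the wrinkles. Choose a finite set $\mathcal N$ of unit vectors $\nu\in\mathbb R^{K+1}\subset\mathbb R^n$, all with $\nu_1>0$, such that $\mathcal N\cup-\mathcal N$ is a $1/(4D^2)$-net of the unit sphere of $\mathbb R^{K+1}$. Choose a smooth unit-speed curve $(p,\gamma):\mathbb R\to\mathbb R\times\mathbb R^{K+1}$ such that:

- $(p(t),\gamma(t))=(t,0)$ for $t\le1/2$, and the velocity is constant for $t\ge1$;
- $p'\ge0$ and $p'+\gamma_1'\ge c>0$;
- for each $\nu\in\mathcal N$, the velocity equals $(0,\nu)$ at some $t\in(1/2,1)$.

Such a curve exists because the unit vectors $(a,\nu)$ with $a\ge0$ and $a+\nu_1>0$ form a spherically convex set. It depends only on $K$ and $D$. Finally, set

$$F(x)=\ell\,Y(\pi(x)/\ell)+(0,0,\gamma(x_1)),\qquad\pi(x)=(p(x_1),x_2,\dots,x_K).$$

The ambient dimension is $K+N_0+n+3=2M+O_K(1)$.

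We check that $F\in\mathcal F(\Lambda)$. Where $\gamma'\ne0$, the point $\pi(x)$ lies outside the active cells, so $\gamma'$ is orthogonal to the range of $dY$. Hence $dF^TdF=I$, and every $\nu\in\mathcal N$ is tangent to $\mathcal M$ at some point.

For the differences $\Delta$ between values at two points, the first block of $F$ gives $|\Delta\pi|\le2|\Delta F|$. Since $Y$ is 1-Lipschitz, $|\Delta\gamma|\le3|\Delta F|$. Then $p'+\gamma_1'\ge c$ yields $|\Delta x|\le C|\Delta F|$. Also $|\partial^2F|\le C(c_2\Lambda+1)$. For small $c_2$ and $\Lambda\ge\Lambda_0$, Taylor's formula therefore gives

$$|F(x')-F(x)-dF(x)(x'-x)|\le\tfrac\Lambda2|F(x')-F(x)|^2.$$

By convexity, $dF(x)(x'-x)$ lies in the tangent cone of $\mathcal M$ at $F(x)$. Federer's criterion [16, Theorem 4.18] states that a closed set $\mathcal M$ has reach at least $1/\Lambda$ if and only if

$$\operatorname{dist}(a'-a,\operatorname{Tan}(\mathcal M,a))\le\tfrac\Lambda2|a'-a|^2\quad\text{for all }a,a'\in\mathcal M.\tag{5}$$

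Thus $F\in\mathcal F(\Lambda)$.

#### 2.2.3 Bound on the residual

Let $\Phi$ have length distortion at most $D$. On an active cell, write $x=\ell(q+y)$, and let $g_q(y)=g(x)$ be the metric induced by $\Phi Y$ on $Q$.

*Curvature at the centers.* Since $dw(y_0)=0$, the tangent space of $\Phi Y$ at the center is the same in every cell. Let $P$ be the orthoprojector onto its orthogonal complement in $\mathbb R^M$. Define $A$ on $\mathbb R^n$ by

$$\langle Au,v\rangle=\langle P\Phi u,P\Phi v\rangle.$$

Then $A\succeq0$ and $\operatorname{rank}A\le M\le n/2$. Put $\xi_{ij}=P\Phi(0,\partial_{ij}G(y_0),0)$. In a cell with $U_q=[\sigma_1u,\sigma_2v,\sigma_3z]$, the Gauss equation gives

$$s^{-2}\mathrm{Rm}_{1212}(y_0)=\langle\xi_{11}+\kappa\sigma_1P\Phi u,\ \xi_{22}+\kappa\sigma_2P\Phi v\rangle-|\xi_{12}+\kappa\sigma_3P\Phi z|^2.$$

Averaging over the eight cells of the group, with weights $\sigma_1\sigma_2$ and $1$ respectively, produces the two numbers

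$$\kappa^2\langle Au,v\rangle\qquad\text{and}\qquad\beta-\kappa^2\langle Az,z\rangle.\tag{6}$$

Here $\beta=\langle\xi_{11},\xi_{22}\rangle-|\xi_{12}|^2$ is the same for all groups.

*The matrix $A$ is not small.* We have $D^{-1}\le|\Phi\nu|\le D$ on the net. It follows that $\Phi$ has norm at most $2D$ on $\mathbb R^{K+1}$, and then that $|\Phi\nu|\ge1/(2D)$ for every unit $\nu\in\mathbb R^{K+1}$. Since $I-P$ has rank $K$, some such $\nu$ satisfies $P\Phi\nu=\Phi\nu$. Taking the trace of $A$ on $\mathbb R^{K+1}$, we find an $i\le K+1$ with

$$\langle Ae_i,e_i\rangle\ge\frac1{4D^2(K+1)}.\tag{7}$$

*Point values as integrals.* The entries of $g_q$ lie in the span of the pairwise products of $1$ and the entries of $dG$ and $dw$. This finite-dimensional space depends only on $K$. As $g_q\preceq D^2I$, equivalence of norms gives $\|g_q\|_{C^2}\le C$.

The function $\det(g_q)\mathrm{Rm}_{1212}$ is a universal polynomial in $g_q$ and its first two derivatives. It therefore lies in another fixed finite-dimensional space $\mathcal W\subset C^\infty(\overline Q)$. Integrals against test functions separate the elements of $\mathcal W$, so they give all linear functionals on $\mathcal W$. Hence there is a $\psi_0\in C_c^\infty(Q)$, depending only on $K$, such that

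$$\big(\det(g_q)\mathrm{Rm}_{1212}\big)(y_0)=\int_Q\psi_0\det(g_q)\,\mathrm{Rm}_{1212}\,dy.\tag{8}$$

*Counting cells.* Write $\mu=\mu_K\le R_\Phi$. We may assume that $\mu$ is below a small constant, since otherwise the theorem holds. Take $f_1,\dots,f_K$ from Lemma 1. On each active cell, rescale them to $f_a(\ell(q+y))/\ell$. This leaves $\mathbf B$ unchanged. Let $\mathcal E_q$ be the total Hessian energy of the rescaled functions on $(Q,g_q)$, and let $\mathbf B_q$ be the average of $\mathbf B$ on the cell. Then

$$\sum_q\mathcal E_q\le C\ell^{2-K}\mu,\qquad\sum_q\|\mathbf B_q-I\|\le C\ell^{-K}\sqrt\mu.$$

Call a cell *bad* if $\mathcal E_q>C_1\ell^2\mu$ or $\|\mathbf B_q-I\|>1/2$. There are at most $C\ell^{-K}(C_1^{-1}+\sqrt\mu)$ bad cells. For large $C_1$ and small $\mu$, this is less than $c_0m$. In every other active cell, Lemma 2 and (8) give

$$|\mathrm{Rm}_{1212}(y_0)|\le C\ell\sqrt\mu.$$

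By Lemma 3, some test triple satisfies (3) and has no bad cell in its group. Likewise, some reference triple for the index $i$ in (7) has no bad cell in its group. Apply (6) to these two groups. With $\theta=C\ell\sqrt\mu/s^2$, we get

$$|\langle Au,v\rangle|\le\theta,\qquad|\langle Az,z\rangle-\langle Ae_i,e_i\rangle|\le2\theta.$$

Together with (3) and (7), this gives $c\le2\theta+\sqrt n\,\theta/c_0$. Hence $\theta\ge c/\sqrt M$, and by (4),

$$\mu\ge\frac{c\,s^4}{\ell^2M}\ge\frac{c\,\Lambda^4\ell^2}{M}\ge c\,R_*(\Lambda,M).$$

This completes the proof of Theorem 2.1. ∎

## 3 Adapted measurements

A positive semidefinite matrix can be reduced to rank $M$ while on the order of $M^2$ linear functionals of it are held fixed [17, 18]. This is enough to preserve the local geometry of $\mathcal M$ on a grid of spacing about $M^{-2/K}$, which is the cell size in (4). In this section we show that the error left below that scale matches the lower bound.

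### 3.1 Result

**Theorem 3.1** *There is a constant $C$, depending only on $\Omega$, with the following property. Let $\Lambda\ge2$, $0<\epsilon\le1/2$ and*

$$M\ge C\epsilon^{-2}\log(\Lambda/\epsilon).\tag{9}$$

*For every $F\in\mathcal F(\Lambda)$ there is a linear $\Phi:\mathbb R^N\to\mathbb R^M$ with isometry constant $\epsilon$ such that*

$$R_\Phi\le C\,R_*(\Lambda,M).$$

*Moreover, each true coordinate $x_k$ is within $L^2$ distance $C\sqrt{R_*(\Lambda,M)}$ of $\operatorname{span}(\varphi_0,\dots,\varphi_K)$.*

**Corollary 3.2** *Fix $0<\epsilon\le1/2$. Let $M(\Lambda,\delta)$ be the least $M$ such that every $F\in\mathcal F(\Lambda)$ admits a linear operator into $\mathbb R^M$ with isometry constant $\epsilon$ and residual at most $\delta$. For $\Lambda\ge\Lambda_0$ and $0<\delta\le\delta_0$,*

$$M(\Lambda,\delta)=\Theta\left(\min\left\{\frac{\Lambda^2}\delta,\ \Big(\frac{\Lambda^4}\delta\Big)^{K/(K+4)}\right\}\right).\tag{10}$$

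*All constants depend only on $\Omega$ and $\epsilon$. The same holds with length distortion at most $D$ in place of the isometry constant, for any fixed $D>1$ and with constants depending on $\Omega$ and $D$.*

### 3.2 Proof

The proof has two stages. First we construct an operator that satisfies prescribed linear constraints exactly, and has errors of order $M^{-1/2}$ on prescribed vector fields. Then we correct the true coordinates so that their Hessians become small. Constants now depend only on $\Omega$.

We use two consequences of the condition number:

$$|\partial^2F|\le C\Lambda,\qquad|F(x)-F(x')|\ge c|x-x'|/\Lambda.\tag{11}$$

The first follows from (5), since the second derivatives of $F$ are normal. For the second, recall that two points at distance $d<2\tau$ in a set of reach at least $\tau$ have intrinsic distance at most $2\tau\arcsin(d/2\tau)$ [19]. The intrinsic distance here is $|x-x'|$. Thus $|F(x)-F(x')|\ge\min\{2/\Lambda,\ 2|x-x'|/\pi\}$, and $\Omega$ is bounded.

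#### 3.2.1 Rank reduction with exact constraints

The matrix walk in the next lemma, and its iteration, are due to Jain [8], following Lovett and Meka [20]. We impose linear constraints from the start, and we keep a tail bound for every bilinear form.

**Lemma 4** Let $\mathcal L$ be a subspace of the symmetric $r\times r$ matrices, of codimension at most $r^2/16$. There is a random $Z\in\mathcal L$ with $\|Z\|\le1$ such that, with probability at least $3/4$, at least $r/2$ of its eigenvalues are $\pm1$. Furthermore, for all fixed $a,b\in\mathbb R^r$ and $t>0$,

$$\mathbb P\big(|\langle Za,b\rangle|>t|a||b|\big)\le2e^{-rt^2/128}.\tag{12}$$

*Proof:* Start at $Z_0=0$. Run standard Brownian motion, for the Frobenius inner product, in the subspace of matrices in $\mathcal L$ that vanish on the current $\pm1$ eigenspaces. Update this subspace whenever another eigenvalue reaches $\pm1$. There are at most $r$ updates. Let $Z=Z_T$ with $T=64/r$.

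While fewer than $r/2$ eigenvalues are frozen, the subspace has dimension at least $r^2/8-r^2/16=r^2/16$. Let $p$ be the probability that fewer than $r/2$ are frozen at time $T$. The Itô isometry gives

$$r\ge\mathbb E\|Z\|_F^2\ge p\,Tr^2/16=4pr,$$

so $p\le1/4$. The continuous martingale $\langle Z_ta,b\rangle$ has quadratic variation at most $T|a|^2|b|^2$ at time $T$, which gives (12). ∎

**Lemma 5** Assume (9). Suppose we are given at most $M^2/16$ pairs of vectors in $\mathbb R^N$, and a family $\mathcal A$ of $O_K(1)$ continuous vector fields $\overline\Omega\to\mathbb R^N$. There is a linear $\Phi:\mathbb R^N\to\mathbb R^M$ with isometry constant $\epsilon$ such that $E=\Phi^T\Phi-I$ satisfies $\langle Ea,b\rangle=0$ for each given pair, and

$$\|\langle Ea,b\rangle\|_{L^4(\Omega)}\le CM^{-1/2}\|a\|_\infty\|b\|_\infty\qquad(a,b\in\mathcal A).\tag{13}$$

*Proof:* Let $\mathcal S$ be the set of unit secants of $\mathcal M$. Each is the normalization of

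$$\int_0^1dF(x+t(x'-x))\,v\,dt,\qquad v=\frac{x'-x}{|x'-x|}.$$

By (11), this vector has norm at least $c/\Lambda$, and it is $C\Lambda$-Lipschitz as a function of $(x,x',v)$. Put $\theta=c\epsilon$, with $c$ a small absolute constant. For each $j\ge0$, the set $\mathcal S$ then has a $2^{-j}\theta$-net $\mathcal S_j\subset\mathcal S$ of size at most $(C2^j\Lambda^2/\theta)^{3K}$.

Let $\mathcal U_0=\mathcal S_0$, and for $j\ge1$ let $\mathcal U_j$ be the set of differences of a point of $\mathcal S_j$ and a point of $\mathcal S_{j-1}$. Then $|\mathcal U_j|\le e^{(1+j)L}$, where $L=C\log(\Lambda/\epsilon)\ge1$.

Start with $\Phi_0=I$ and $r_0=N$. Given $\Phi_k:\mathbb R^N\to\mathbb R^{r_k}$ with $r_k>M$, apply Lemma 4 with the constraints $\langle Z\Phi_ka,\Phi_kb\rangle=0$ for the given pairs. Choose an outcome with at least $r_k/2$ eigenvalues equal to $\pm1$ that also satisfies

$$\|\langle Z\Phi_ka,\Phi_kb\rangle\|_{L^4}\le Cr_k^{-1/2}\|\Phi_ka\|_{L^8}\|\Phi_kb\|_{L^8}\qquad(a,b\in\mathcal A),\tag{14}$$

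$$|\langle Z\Phi_ku,\Phi_ku\rangle|\le C\sqrt{(1+j)L/r_k}\;|\Phi_ku|^2\qquad(j\ge0,\ u\in\mathcal U_j).\tag{15}$$

Such an outcome exists because, for large $C$, each of (14) and (15) has probability at least $0.9$. For (14), use (12), Fubini's theorem and Markov's inequality. For (15), use (12) and a union bound.

For one choice of sign, $I\pm Z$ has rank at most $r_{k+1}=\lfloor3r_k/4\rfloor$. Set $\Phi_{k+1}=(I\pm Z)^{1/2}\Phi_k$, and identify its range isometrically with a subspace of $\mathbb R^{r_{k+1}}$. Then

$$\Phi_{k+1}^T\Phi_{k+1}-\Phi_k^T\Phi_k=\pm\Phi_k^TZ\Phi_k.$$

Stop when the dimension is at most $M$, and call the result $\Phi$. The exact constraints hold at every step, and $\sum_kr_k^{-1/2}\le CM^{-1/2}$ over the steps taken.

With $a=b$, inequality (14) gives $\|\Phi_{k+1}a\|_{L^8}^2\le(1+Cr_k^{-1/2})\|\Phi_ka\|_{L^8}^2$. Hence $\|\Phi_ka\|_{L^8}\le C\|a\|_\infty$ for all $k$. Summing (14) over $k$ proves (13).

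It remains to check the isometry constant. By (15) and (9), we have $\big||\Phi u|-1\big|\le\epsilon/2$ for $u\in\mathcal S_0$. Now let $u\in\mathcal U_j$. At most $1+\log_{4/3}(1+j)$ steps have $r_k\le(1+j)M$, and each at most doubles $|\Phi_ku|^2$. By (15), the other steps together multiply it by at most $\exp(C\sqrt{L/M})\le2$. Thus

$$|\Phi u|\le2(1+j)^{3/2}|u|.$$

Every $\omega\in\mathcal S$ is a sum $\sum_{j\ge0}u_j$ with $u_j\in\mathcal U_j$, and with $|u_j|\le3\cdot2^{-j}\theta$ for $j\ge1$. Therefore $|\Phi\omega-\Phi u_0|\le6\theta\sum_{j\ge1}2^{-j}(1+j)^{3/2}\le\epsilon/2$. ∎

#### 3.2.2 Corrected coordinates

Put $\ell=C_2M^{-2/K}$, where $C_2\ge1$ is a large constant. We construct $\Phi$ and functions $f_k=x_k+\chi_k$ with

$$\mathcal H(f_k)\le CR_*,\qquad\|\chi_k\|_{L^2}\le C\min\{M^{-1/2},\sqrt{R_*}\}.\tag{16}$$

For any $\Phi$ given by Lemma 5, we have $I/4\preceq g\preceq4I$ and

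$$g_{ij}-\delta_{ij}=\langle EF_i,F_j\rangle,\qquad\Gamma_{ij,k}=\langle EF_{ij},F_k\rangle.$$

We always include the first and second derivatives of $F$ in $\mathcal A$, so that

$$\|\Gamma\|_{L^4}\le C\Lambda/\sqrt M.\tag{17}$$

If $\ell>1/\Lambda$, then $R_*\ge c\Lambda^2/M$. We impose no constraints and take $\chi_k=0$. Then (16) follows from (17).

Now suppose $\ell\le1/\Lambda$. Take a smooth partition of unity $\{\zeta_q\}$ on $\overline\Omega$, based on a grid of spacing $\ell$. It has at most $C\ell^{-K}$ members. Each support has diameter at most $C\ell$ and meets boundedly many others, and $|\partial^j\zeta_q|\le C\ell^{-j}$ for $j\le3$. Choose points $x^q\in\overline\Omega\cap\operatorname{supp}\zeta_q$, and set

$$\widetilde F(x)=\sum_q\zeta_q(x)\big(F(x^q)+dF(x^q)(x-x^q)\big),\qquad W=F-\widetilde F.$$

Near a point $x$, each affine map in this sum differs from the first-order Taylor polynomial of $F$ at $x$ by $O(\Lambda\ell^2)$ in value and $O(\Lambda\ell)$ in gradient. Consequently,

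$$|\partial^jW|\le C\Lambda\ell^{2-j}\ \ (j=0,1,2),\qquad|\partial\widetilde F|\le C,\qquad|\partial^2\widetilde F|\le C\Lambda,\qquad|\partial^3\widetilde F|\le C\Lambda/\ell.\tag{18}$$

Add the fields in (18) to $\mathcal A$. Whenever the supports of $\zeta_q$ and $\zeta_{q'}$ meet, including $q=q'$, constrain every pair consisting of one of $F(x^q),F_1(x^q),\dots,F_K(x^q)$ and one of the corresponding vectors at $x^{q'}$. There are at most $C\ell^{-K}\le M^2/16$ such pairs if $C_2$ is large. Lemma 5 now gives a $\Phi$ for which

$$\langle E\,\partial^\alpha\widetilde F(x),\partial^{\alpha'}\widetilde F(x)\rangle=0\quad\text{for all }x\text{ and all multi-indices }\alpha,\alpha'.\tag{19}$$

With subscripts on $W$ and $\widetilde F$ denoting derivatives, define

$$\chi_k=\langle EW,\widetilde F_k\rangle,\qquad\eta=\Lambda\ell/\sqrt M.$$

In the present case, $\Lambda\eta=C_2\sqrt{R_*}$. By (19),

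$$g_{ij}-\delta_{ij}=\langle EW_i,F_j\rangle+\langle E\widetilde F_i,W_j\rangle,\qquad\Gamma_{ij,k}=\langle EW_{ij},\widetilde F_k\rangle+\langle EF_{ij},W_k\rangle.$$

Using (13), (18) and $\Lambda\ell\le1$, we obtain

$$\|\chi_k\|_{L^4}\le C\ell\eta,\qquad\|\partial\chi_k\|_{L^4}+\|g-I\|_{L^4}\le C\eta.\tag{20}$$

The correction $\chi_k$ is chosen to cancel the leading term $\langle EW_{ij},\widetilde F_k\rangle$ of the Christoffel symbol. Indeed,

$$\partial_{ij}\chi_k-\Gamma_{ij,k}=\langle EW_i,\widetilde F_{jk}\rangle+\langle EW_j,\widetilde F_{ik}\rangle+\langle EW,\widetilde F_{ijk}\rangle-\langle EF_{ij},W_k\rangle,$$

and each term on the right has $L^4$ norm at most $C\Lambda\eta$. Finally,

$$(\operatorname{Hess}f_k)_{ij}=\partial_{ij}\chi_k-\Gamma_{ij,k}+O\big(|\Gamma|\,(|g-I|+|\partial\chi_k|)\big).$$

By (17), (20) and Hölder's inequality, this has $L^2$ norm at most $C\Lambda\eta$. Together with (20), this proves (16).

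#### 3.2.3 Bound on the number of measurements

By (9) and (16), the functions $1,f_1,\dots,f_K$ are close in $L^2$ to $1,x_1,\dots,x_K$. Their Gram matrix in $L^2(dv_g)$ is therefore at least $cI$. The min–max principle gives $\mu_K\le CR_*$, and so $R_\Phi\le CR_*$.

The squared $L^2(dv_g)$ distance from $f_k$ to $\operatorname{span}(\varphi_0,\dots,\varphi_K)$ is at most $\mathcal H(f_k)/\mu_{K+1}$. This is at most $CR_*$, by Lemma 1 with $D=2$. The bound on $\chi_k$ in (16) transfers this estimate to $x_k$. Theorem 3.1 follows.

For Corollary 3.2, note that $R_*(\Lambda,M)\le\delta$ holds exactly when $M$ is at least the minimum in (10). A large constant multiple of that minimum also satisfies (9), so Theorem 3.1 gives the upper bound. Theorem 2.1 gives the lower bound once $\delta_0$ is smaller than its constant $c$. For the version with length distortion $D$, apply Theorem 3.1 with $\epsilon=\min\{1/2,\,1-1/D\}$. ∎

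## 4 Conclusion

The Isomap analysis of [5] needs only that the measurements preserve distances, and logarithmically many measurements do so. No such guarantee holds for the residual of continuum Hessian eigenmaps, even for the best linear operator of bounded distortion. The worst-case cost is the polynomial (10). By the min–max principle, the same rate holds for any uniformly equivalent quadratic norm on the Hessian, and for any sampling density bounded above and below.

We have not analyzed finite neighborhoods or tracked the dependence of the constants on $K$. Like the Isomap theorem of [5], our lower bound concerns the residual. It does not bound from below the distance between the eigenfunctions and the true coordinates.
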